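# Counting the Neurons of Sparse Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse radial basis function (RBF) networks solve PDEs by minimizing a residual loss with an $\ell_1$ penalty over Gaussians with free centers and bandwidths. The representer theorem bounds the width of some minimizer by a multiple of the number $K$ of collocation points. We ask whether the width stops growing with $K$ once the regularization parameter $\alpha$ is fixed. In one dimension it does, for every minimizer and for nonlinear equations. For a noninteger scaling exponent $s>3$, the worst-case width is $\alpha^{-1/(s-5/2)+o(1)}$ on fine uniform grids and $\alpha^{-1/(s-3)+o(1)}$ over all collocation rules. In every higher dimension it does not. There is a single Poisson problem with smooth data for which all minimizers need $K^{1-1/d-o(1)}$ neurons on uniform grids, and $cK$ neurons on another convergent sequence of rules. The upper bound rests on the heat equation satisfied by the dual variable and on a continuation theorem for its contact curves in complex time.

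## 1 Introduction

This work studies the width of the networks selected by the sparse RBF method of Shao, Pieper and Tian (2025). The method treats equations
$$
\mathcal E[u]:=E(x,u,\nabla u,\nabla^2u)=0\ \text{ in } D,\qquad \mathcal B[u]:=B(x,u,\nabla u)=0\ \text{ on }\partial D,
$$
where $D\subset\mathbb R^d$ is a bounded domain. The number of neurons is an outcome of the optimization.

Shao, Pieper and Tian prove that some minimizer has $O(K)$ neurons. They observe far fewer in practice. In one of their Eikonal experiments, the width is $15$, $14$ and $13$ for $K=400$, $900$ and $2500$. They suspect that their bound is pessimistic and leave the discrepancy open. This suggests a precise question: *for fixed $\alpha$, does the width of an exact minimizer saturate as $K\to\infty$, and if so, at what level?*

*Structure of this section.* Section 1.1 states the problem and the answer, and Section 1.2 compares it with earlier work. Section 1.3 fixes the assumptions, and Section 1.4 describes the remaining sections.

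### 1.1 Summary of approach and contributions

Let $G_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$, and fix $s>d+2$. The features and networks are
$$
\varphi(x;y,\sigma)=\sigma^sG_\sigma(x-y),\qquad u_\mu=\int_\Omega\varphi(\cdot\,;\omega)\,d\mu(\omega),\qquad \Omega=D_1\times(0,1],
$$
where $D_a=\{y:\operatorname{dist}(y,D)\le a\}$. The method solves
$$
\min_{\mu\in M(\Omega)}L(u_\mu)+\alpha\|\mu\|,\qquad L(u)=\tfrac12\|\mathcal E[u]\|^2_{L^2(\nu_D)}+\tfrac12\|\mathcal B[u]\|^2_{L^2(\nu_{\partial D})},\tag{P}
$$
over signed measures with the total variation norm. The boundary penalty is absorbed into $\nu_{\partial D}$. In the empirical problem, $\nu_D$ and $\nu_{\partial D}$ are quadrature rules with positive weights and $K$ nodes in total. The *width* is $N(\mu)=\#\operatorname{supp}\mu$.

Our contributions are the following.

- *Saturation in one dimension.* Every minimizer is a finite network, even for the continuous loss, and its width is bounded independently of $K$. No nondegeneracy, randomness or smoothness of the data is assumed (Theorem 8).
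- *The sharp level.* For noninteger $s$, the worst-case exponent of $1/\alpha$ is $1/(s-5/2)$ on fine uniform grids and $1/(s-3)$ over all rules (Theorems 8 and 12). For the value $s=3.01$ used in the original experiments, these are about $1.96$ and $100$.
- *No saturation in higher dimensions.* For $d\ge2$, the order $K$ in the representer theorem is attained with the equation, its smooth data and $\alpha$ all fixed (Theorem 14).

### 1.2 Related studies

#### 1.2.1 Representer theorems and finite support

The $O(K)$ bound follows the convex representer theorems of Boyer et al. (2019) and Bredies and Carioni (2020). Shao, Pieper and Tian (2026) extend the method to other kernels and identify its function space. For ReLU networks, de Dios and Bruna (2020) and Del Grande, Brune and Carioni (2026) prove finiteness of all minimizers, with bounds that grow with the sample size. Pieper and Petrosyan (2022) obtain finite networks from infinitely many data by making the penalty nonconvex. Duval and Peyré (2015) control the number of atoms under a nondegeneracy condition on the dual variable. We keep the $\ell_1$ penalty and allow degenerate dual variables, which turn out to determine the worst case.

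#### 1.2.2 Counting zeros of a dual variable

The closest results concern maximum likelihood for Gaussian location mixtures. Polyanskiy and Wu (2020) bound the number of atoms by applying Jensen's formula to the dual variable, and we borrow that idea. Han, Shen and Wu (2026) treat several location parameters using the randomness of the sample. In both works the bandwidth is fixed. Here there are two parameters already for $d=1$, and the data are arbitrary. The heat equation supplies the additional structure.

Proposition 3 combines a point selection in the manner of Zalcman (1975) and Brody (1978) with Green's identity in complex time, a classical tool for the sideways heat equation (Hill, 1967). We are not aware of an earlier statement of it. Moment expansions like the one in Lemma 6 are used for zeros in Gaussian scale space by Allen and Kon (2014).

### 1.3 Notation, assumptions and examples

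**Assumption 1.** The functions $E$ and $B$ are measurable in $x$ and continuously differentiable in their other arguments, with gradients bounded by $C_0$. The total masses of $\nu_D$ and $\nu_{\partial D}$, and the value $L(0)$, are at most $C_0$.

Since $s>d+2$, the features and their $x$-derivatives of order at most two are bounded and Hölder continuous on $\overline D\times\Omega$. Minimizers exist by Shao, Pieper and Tian (2025, Section 2.1).

For a distribution $T$, write $p_T(\omega)=\langle T,\varphi(\cdot\,;\omega)\rangle$. We call $\mu$ *stationary* if $L(u_\mu)\le C_0$ and $T=-\alpha^{-1}L'(u_\mu)$ satisfies
$$
|p_T|\le1\ \text{ on }\Omega,\qquad \int p_T\,d\mu=\|\mu\|.
$$
Every minimizer is stationary, as one sees by comparing it with $\mu\pm\tau\delta_\omega$ and $(1\pm\tau)\mu$. A stationary measure is supported in the *contact set* $\{\omega\in\Omega:|p_T(\omega)|=1\}$.

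**Example (the model problem).** All lower bounds concern the Dirichlet problem for the Poisson equation on the unit ball $D$. We write
$$
\mathcal Au=(-\Delta u,\,u|_{\partial D}),\qquad H=L^2(\nu_D)\times L^2(\nu_{\partial D}),\qquad L(u)=\tfrac12\|\mathcal Au-F\|_H^2 .
$$
For this problem the representer theorem gives a minimizer with $N\le K$.

Positive constants $c,C$ may change from line to line. They never depend on $K$, and they depend on $\alpha$ only in Section 3.3. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

### 1.4 Outline of the paper

Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 discusses what remains open. The appendices construct the dual variables used in Section 3.

## 2 Theoretical framework

The upper bound has three steps.

- **Ridges (Section 2.1).** The heat equation forces a fixed spatial curvature at each interior contact point. Contact points therefore lie on separated analytic curves. A curve with many contact points must be very flat.
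- **Continuation (Section 2.2).** A curve of exact contact extends holomorphically to the whole half-plane $\operatorname{Re}\sigma^2>0$.
- **Counting (Sections 2.3 and 2.4).** A curve with $n$ contact points near scale $\sigma$ consequently persists from about $\sigma/\sqrt n$ to about $\sigma\sqrt n$. Few curves fit at the larger scale, and none exist below a smallest scale set by $\alpha$.

### 2.1 The dual variable and the heat equation

We have $p_T(y,\sigma)=\sigma^sv(y,\sigma^2)$, where $v(\cdot,t)=T*G_{\sqrt t}$ solves $v_t=\frac12\Delta v$. Hence $P(y,z):=p_T(y,e^z)$ satisfies
$$
P_z=e^{2z}\Delta_yP+sP.\tag{2.1}
$$
Call $T$ *admissible* if it is real, supported in $\overline D$, and $|p_T|\le1$ on $\Omega$.

**Lemma 2.** *Let $q>s/2$ be an integer. Every admissible $T$ satisfies $|\langle T,\phi\rangle|\le C\|\phi\|_{C^{2q}(D_{1/2})}$ for all smooth $\phi$.*

*Proof.* After multiplication by a cutoff, $\phi$ is supported in $D_{1/2}$. The function $\Phi(t)=\int v(y,t)\phi(y)\,dy$ satisfies
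$$
|\Phi^{(j)}(t)|=2^{-j}\Big|\int v\,\Delta^j\phi\,dy\Big|\le Ct^{-s/2}\|\phi\|_{C^{2q}}\qquad(j\le q,\ 0<t\le1).
$$
Since $t^{q-1-s/2}$ is integrable, Taylor's formula at $t=1$ bounds $\Phi(0+)=\langle T,\phi\rangle$. ∎

Thus the admissible distributions form a sequentially compact set, and
$$
|p_T(y,\sigma)|\le Ce^{-c\operatorname{dist}(y,D)^2/\sigma^2}\qquad\text{if }\operatorname{dist}(y,D)\ge1,\ \sigma\le1.\tag{2.2}
$$
In particular, $|P|\le C$ for all real $y$ and $z\le0$.

For the rest of Section 2, let $d=1$, so that $D$ is an interval. The *rescaling* of $P$ at $(y_0,z_0)\in\mathbb R\times(-\infty,0]$ is $P(y_0+e^{z_0}y,z_0+z)$. It has the same form as $P$ and obeys the same bound for $z\le0$.

Let $\Sigma=\{|\operatorname{Im}z|<\pi/4\}$, which corresponds to $\operatorname{Re}t>0$ under $t=e^{2z}$. For compact $Q\subset\Sigma$, choose $0<t_0\le1$ with $2t_0\le\operatorname{Re}e^{2z}$ on $Q$. Convolving the bounded function $v(\cdot,t_0)$ with the heat kernel at the complex time $t-t_0$ gives
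$$
|P(y,z)|\le C_Qe^{C_Q|\operatorname{Im}y|^2}\qquad(y\in\mathbb C,\ z\in Q).\tag{2.3}
$$
This holds uniformly over all admissible $T$ and all rescalings. These functions therefore form a normal family on $\mathbb C\times\Sigma$.

A *crest* is a real point $(y,z)$ with $z\le0$ at which
$$
P_y=0,\qquad P\ge\tfrac34,\qquad e^{2z}P_{yy}\le-\tfrac s2 .
$$
Cauchy's estimates for the rescalings, the implicit function theorem and (2.2) give the following facts, with a uniform radius $r\in(0,1/20)$.

**(R1)** Crests at level $z$ are $ce^z$-separated and lie in a fixed bounded interval. There are at most $Ce^{-z}$ of them.

**(R2)** Through a crest $(y_0,z_0)$ passes a unique holomorphic solution $y=\gamma(z)$ of $P_y=0$ on $|z-z_0|\le5r$, called its *ridge*. It is real for real $z$. Both $e^{-z_0}(\gamma-y_0)$ and $h(z):=1-P(\gamma(z),z)$ are uniformly bounded.

**(R3)** At an interior contact point $(y_0,z_0)$ with $P=1$, we have $P_y=P_z=0$, so (2.1) gives $e^{2z_0}P_{yy}=-s$. This point is a crest, as are all real points of its ridge with $|z-z_0|\le r$ and $z\le0$.

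The *flatness* of a crest is
$$
n=-\log\max_{|z-z_0|\le r}|h(z)|\in(-\infty,\infty].
$$
Apply Jensen's formula on the disc of radius $4r$ about a point where this maximum is attained. It gives
$$
\#\{z:|z-z_0|\le r,\ h(z)=0\}\le C\max(1,n).\tag{2.4}
$$

### 2.2 Continuation of contact curves

**Proposition 3.** *Let $U\subset\mathbb C$ be a simply connected domain. Let $g$ be holomorphic on $\mathbb C\times U$, with $g_t=\frac12g_{yy}$ and $|g|\le Ce^{C|y|^2}$ locally uniformly in $t$. Let $f$ be holomorphic and zero-free on $U$. Then every holomorphic germ $\gamma$ satisfying*
$$
g(\gamma(t),t)=0,\qquad g_y(\gamma(t),t)=f(t)\tag{2.5}
$$
*extends holomorphically to $U$.*

**Remark 4.** Zeros of solutions of the heat equation can collide, as $g=y^2+t$ shows. The second identity in (2.5) excludes collisions. The point of the proposition is that it also excludes escape to infinity.

*Proof.* Let $X\subset\mathbb C\times U$ be the union of the graphs of all germs satisfying (2.5). At a limit point of $X$ we have $g=0$ and $g_y=f\ne0$. The zero set of $g$ near that point is a single graph, on which (2.5) holds by the identity theorem. So $X$ is closed.

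Every such germ solves $\gamma'=b(\gamma,t)$, where $b=-g_t/f$, and its continuations stay in $X$. By Gronwall's inequality and the monodromy theorem, it suffices to prove
$$
|b(y,t)|\le C_Q(1+|y|)\quad\text{on }X\cap(\mathbb C\times Q)
$$
for every compact $Q\subset U$.

*Step 1: selection of a point.* Choose $\delta>0$ so that the closed $2\delta$-neighborhood $Q'$ of $Q$ lies in $U$. For $R\ge1$, the functions $g$, $g_y$ and $b$ are bounded by $M=e^{CR^2}$ on $\{|y|\le3R\}\times Q'$. Put
$$
\rho(y,t)=\min\{2R-|y|,\ R-R\operatorname{dist}(t,Q)/\delta\},\qquad A=R^{-2}\max_{X\cap\{\rho\ge0\}}\rho|b|.
$$
Since $\rho=R$ for $|y|\le R$ and $t\in Q$, it is enough to bound $A$ independently of $R$.

Suppose that $A$ is large. Let $\rho_0$ and $b_0$ be the values of $\rho$ and $|b|$ at a maximum point, and translate that point to $(0,0)$. Then
$$
\rho_0b_0=AR^2,\qquad\rho_0\le R,\qquad AR\le b_0\le M.
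$$
For $|y|\le\rho_0/2$ and $|t|\le\rho_0/(4b_0)$ we have $\rho\ge\rho_0/2$, and so $|b|\le2b_0$ on this part of $X$. The germ through the origin therefore extends to $|t|<\rho_0/(4b_0)$, with $|\gamma'|\le2b_0=2|\gamma'(0)|$.

By the Schwarz lemma, this germ has an inverse $t=\vartheta(y)$ on $|y|\le\varrho:=a\rho_0$, where $a\in(0,1)$ is an absolute constant, and
$$
|\vartheta'(0)|=1/b_0,\qquad|\vartheta'(y)/\vartheta'(0)-1|\le|y|/\varrho .
$$

*Step 2: Green's identity.* Set $\Xi=A^{1/4}R$ and $\tau=\varrho^2/\Xi^2\le A^{-1/2}$. Then $|\vartheta|\le2\varrho/b_0=2\tau/(a\sqrt A)$. Fix any complex $t_1$ with $|t_1|=\tau$, and define
$$
\psi=\frac{e^{-y^2/(2(t_1-t))}}{\sqrt{2\pi(t_1-t)}},\qquad\Theta=\psi g\,dy+\tfrac12(\psi g_y-\psi_yg)\,dt .
$$
The form $\Theta$ is closed, because $\psi_t=-\frac12\psi_{yy}$. We apply Stokes' theorem on the surface
$$
y=\xi\sqrt{t_1},\qquad t=t_1-\lambda t_1k(\xi),\qquad-\Xi\le\xi\le\Xi,\quad0<\lambda\le1,
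$$
where $k(\xi)=1-\vartheta(\xi\sqrt{t_1})/t_1$. Here $k=1+O(A^{-1/2})$ and $k(0)=1$. We take $\sqrt{t_1-t}=\sqrt{t_1}\sqrt{\lambda k}$, with the principal value of the last root. Let $I(\lambda)$ be the integral of $\Theta$ over $\xi$ at fixed $\lambda$.

As $\lambda\to0$, the form $\psi\,dy=(2\pi\lambda k)^{-1/2}e^{-\xi^2/(2\lambda k)}d\xi$ is an approximate identity. Since $dt=\lambda\vartheta'dy$, the other term of $\Theta$ contributes $O(\sqrt\lambda)$. Hence $I(0+)=g(0,t_1)$.

The side $\lambda=1$ lies in $X$, so (2.5) gives
$$
I(1)=\frac12\int_{-\Xi}^{\Xi}\frac{e^{-\xi^2/(2k)}}{\sqrt{2\pi k}}\,f(\vartheta)\,\vartheta'\,d\xi=\tfrac12f(0)\vartheta'(0)\big(1+O(A^{-1/4})\big).
$$

On the sides $\xi=\pm\Xi$ we have $dy=0$, $|dt|\le2\tau\,d\lambda$, and
$$
\tau(|\psi|+|\psi_y|)\le C\,\Xi\,\lambda^{-3/2}e^{-\Xi^2/(4\lambda)}\le Ce^{-\Xi^2/8}.
$$
These sides contribute at most $CMe^{-\Xi^2/8}\le CM^2e^{-\sqrt AR^2/8}|\vartheta'(0)|$. The factor in front of $|\vartheta'(0)|$ tends to zero as $A\to\infty$, uniformly in $R\ge1$.

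*Step 3: averaging.* Since $|f|$ is bounded below on $Q'$, we have shown that
$$
g(0,t_1)=\tfrac12f(0)\vartheta'(0)(1+o(1))\qquad(A\to\infty),
$$
uniformly in $R$ and on the circle $|t_1|=\tau$. For large $A$, the mean over this circle is nonzero. But the mean equals $g(0,0)=0$. Hence $A$ is bounded. ∎

### 2.3 Counting contact points

**Lemma 5 (Propagation of flatness).** *For every $\kappa>2$ there are $\ell,n_0\ge1$, independent of the admissible $T$, with the following property. If a crest $(y_0,z_0)$ has flatness $n\ge n_0$, then its ridge continues along $[z_0-\ell,z_0+\ell]$, and all points of this arc with $z\le0$ are crests. Those at the levels $z_0\pm\ell$ have flatness at least $e^{-\kappa\ell}n$.*

*Proof.* Consider any sequence of admissible distributions and crests with flatness tending to infinity, and rescale at these crests. Along a subsequence, the rescalings $P_k$ converge to some $P$, and their ridges converge near $0$ to some $\gamma$. Along $\gamma$ we have $P=1$ and $P_y=0$. Differentiating the first identity gives $P_z=0$, so by (2.1),
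$$
P=1,\qquad P_y=0,\qquad e^{2z}P_{yy}=-s\qquad\text{along }\gamma.\tag{2.6}
$$

Apply Proposition 3 on $\operatorname{Re}t>0$ to $g=t^{-s/2}P_y$ and $f=-st^{-1-s/2}$. The growth condition follows from (2.3). Thus $\gamma$ and (2.6) extend to all of $\Sigma$. By Rouché's theorem, on any closed rectangle in $\Sigma$ centered at $0$, the ridges of $P_k$ exist for large $k$ and converge uniformly to $\gamma$.

Choose $\pi/8<\theta<\theta'<\pi/4$ with $\kappa_1:=\pi/(2\theta)<\kappa$. Arguing by contradiction from the preceding paragraphs, we obtain for each $\ell\ge1$ a threshold $n_0$ with the following property. If $n\ge n_0$, the rescaled ridge extends to
$$
|\operatorname{Re}z|\le2\ell,\qquad|\operatorname{Im}z|\le\theta',
$$
it satisfies $|h|\le1$ there, and its real points satisfy the crest inequalities.

The three circles theorem gives $|h|\le e^{-c_1n}$ on $|z|\le\theta$, where $c_1$ does not depend on $\ell$. The maximum principle on $[0,2\ell]\times[-\theta,\theta]$ then yields
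$$
\log|h(x+i\xi)|\le-c_1n\cos(\kappa_1\xi)\,\frac{\sinh(\kappa_1(2\ell-x))}{\sinh(2\kappa_1\ell)} .
$$
On $|z-\ell|\le r$, the right side is at most $-c_2e^{-\kappa_1\ell}n$, with $c_2$ independent of $\ell$. The same holds near $-\ell$. We choose $\ell$ with $c_2e^{-\kappa_1\ell}\ge e^{-\kappa\ell}$, and then take the corresponding $n_0$. ∎

**Lemma 6.** *Let $s\notin\mathbb N$ and $\ell>0$. The flatness of crests with $z\ge-\ell$ is bounded uniformly over admissible $T$.*

*Proof.* Otherwise, compactness and the argument for (2.6) give an admissible $T\ne0$ and a real curve $y(\sigma)$, $0<\sigma<\infty$, along which $p_T=1$ and $\partial_yp_T=0$.

Put $\zeta=y(\sigma)/\sigma$ and let $\sigma\to\infty$. Lemma 2 gives $1\le C\sigma^{s-1}e^{-\zeta^2/4}$, so $\zeta=O(\sqrt{\log\sigma})$. Let $m_j=\langle T,x^j\rangle$, and let $m_k$ be the first nonzero moment. The generating function of the Hermite polynomials turns the two identities into
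$$
\sigma^{s-1}G_1(\zeta)\sum_{j\ge k}\frac{m_j\mathrm{He}_j(\zeta)}{j!\,\sigma^j}=1,\qquad\sum_{j\ge k}\frac{m_j\mathrm{He}_{j+1}(\zeta)}{j!\,\sigma^j}=0 .
$$
Here $|m_j|\le C^{j+1}$ and $|\mathrm{He}_j(\zeta)|\le Cj!(1+|\zeta|)^j$. The second identity therefore gives $\mathrm{He}_{k+1}(\zeta)\to0$. Along a subsequence, $\zeta$ converges to a zero of $\mathrm{He}_{k+1}$, which is not a zero of $\mathrm{He}_k$. By the first identity, $\sigma^{s-1-k}$ then has a finite nonzero limit. So $s=k+1$, a contradiction. ∎

**Proposition 7.** *Let $T$ be admissible, and suppose that $|p_T|\le1/2$ on $\mathbb R\times(0,\sigma_*]$, where $0<\sigma_*\le1$. For every $\varepsilon>0$, the contact set has at most $C_\varepsilon\sigma_*^{-1-\varepsilon}$ points if $s\notin\mathbb N$, and at most $C_\varepsilon\sigma_*^{-2-\varepsilon}$ points if $s\in\mathbb N$.*

*Proof.* Since $-T$ is also admissible, it suffices to count the points with $P=1$.

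*Boundary points.* These are zeros of $1-P(\cdot,0)$ in $D_1$, or zeros of $1-P(y,\cdot)$ with $y\in\partial D_1$ and $z\le0$. By (2.2), they lie in fixed compact sets. These functions belong to normal families, and by (2.2) no limit of them vanishes identically. Hurwitz's theorem bounds the number of such zeros by a constant.

*Interior points.* Put $z_*=\log\sigma_*$ and $z_j=-jr$ for $j\ge0$. Every crest lies above the level $z_*$. By (R3), each interior contact point lies on the ridge of a crest at some level $z_j$, with $|z-z_j|\le r$. By (2.4), it suffices to sum $\max(1,n)$ over the crests at these levels.

Take $\kappa=2+\varepsilon$ in Lemma 5. By (R1), the crests with $n<n_0$ contribute at most $C\sum_{z_j>z_*}e^{-z_j}\le C/\sigma_*$. Infinite flatness is impossible, because Lemma 5 would then produce crests below $z_*$. We say that a remaining crest has *class* $k\ge0$ if
$$
n_0e^{\kappa k\ell}\le n<n_0e^{\kappa(k+1)\ell}.
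$$
Applying Lemma 5 downward $k$ times produces a crest at level $z_j-k\ell$. Hence
$$
k\ell\le z_j-z_* .\tag{2.7}
$$
Together with (R1), this bounds the sum by $C\sum_je^{-z_j}e^{\kappa(z_j-z_*)}\le C\sigma_*^{-\kappa}$ for every $s$.

Now let $s\notin\mathbb N$. By Lemma 6, we may enlarge $n_0$ so that every crest with flatness at least $n_0$ lies below the level $-\ell$. For a crest of class $k$, we can then also apply Lemma 5 upward $k$ times without leaving $z\le0$. This produces a crest at level $z_j+k\ell$.

Distinct ridges cannot merge on the way, since $P_{yy}\ne0$ along them. By (R1), there are therefore at most $Ce^{-z_j-k\ell}$ crests of class $k$ at level $z_j$. Using (2.7), the sum is at most
$$
C\sum_j\ \sum_{k\ell\le z_j-z_*}e^{-z_j}e^{(\kappa-1)k\ell}\le Ce^{-(\kappa-1)z_*}\sum_je^{(\kappa-2)z_j}\le C\sigma_*^{-1-\varepsilon}.\qquad∎
$$

### 2.4 A width bound independent of the collocation points

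**Theorem 8 (Saturation).** *Let $d=1$, let $s>3$ be noninteger, and let Assumption 1 hold. For $0<\alpha\le1$ and $\varepsilon>0$, every stationary measure, and in particular every minimizer of (P), satisfies*
$$
N(\mu)\le C\alpha^{-\frac1{s-3}-\varepsilon}.
$$
*If in addition $\nu_D(I)\le C_0|I|$ for all intervals $I$ of length $\alpha^{1/(s-5/2)}$, then*
$$
N(\mu)\le C\alpha^{-\frac1{s-5/2}-\varepsilon}.
$$
*The constant depends only on $D$, $s$, $C_0$ and $\varepsilon$. For integer $s$, both bounds hold with doubled exponents.*

**Remark 9.**

1. The additional condition holds for Lebesgue measure and for uniform grids with $K\ge\alpha^{-1/(s-5/2)}$. On coarser grids, the representer theorem already gives one minimizer that obeys the second bound.
2. Minimizers satisfy $\|u_\mu\|_{C^2}\le C/\alpha$. The proof therefore still gives a bound independent of $K$ if the gradients of $E$ and $B$ are only bounded on bounded sets, as for $-u''+u^3=f$. The dependence on $\alpha$ then involves the nonlinearity.

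*Proof.* The distribution $T=-\alpha^{-1}L'(u_\mu)$ is admissible. We use the Cauchy–Schwarz inequality and $L(u_\mu)\le C_0$, and sum the Gaussian tails over intervals of length $\sigma$. For $y\in\mathbb R$ and $\sigma\le1$ this gives
$$
|p_T(y,\sigma)|\le\frac C\alpha\Big(\sigma^{s-3}\sup_{|I|=\sigma}\nu_D(I)^{1/2}+\sigma^{s-2}\Big).
$$
So Proposition 7 applies with $\sigma_*=c\alpha^{1/(s-3)}$.

Under the additional condition, put $a=\alpha^{1/(s-5/2)}$. For $\sigma\le a$, the right side is at most $C\alpha^{-1}\sigma^{s-3}a^{1/2}=C(\sigma/a)^{s-3}$. We may then take $\sigma_*=ca$. ∎

## 3 Lower bounds

### 3.1 Approximate dual variables

We now turn to the model problem. A dual variable that is almost in contact on a large set forces the minimizer to reproduce, very accurately, any positive network supported on that set.

**Lemma 10.** *Let $m\in H$, and put $p(\omega)=\langle m,\mathcal A\varphi(\cdot\,;\omega)\rangle_H$. Let $\mu^\dagger\ge0$, and suppose that $|p|\le1+\delta$ on $\Omega$ and $p\ge1-\delta$ on $\operatorname{supp}\mu^\dagger$. For the data $F=\mathcal Au_{\mu^\dagger}+\alpha m$, every minimizer $\mu$ satisfies*
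$$
\|\mu\|\le\|\mu^\dagger\|+\tfrac\alpha2\|m\|_H^2,\qquad\|\mathcal A(u_\mu-u_{\mu^\dagger})\|_H^2\le\delta\big(4\alpha\|\mu^\dagger\|+\alpha^2\|m\|_H^2\big).
$$

*Proof.* The objective at $\mu^\dagger$ is $\frac12\alpha^2\|m\|_H^2+\alpha\|\mu^\dagger\|$, which gives the first bound. Expanding the square in the same comparison gives
$$
\tfrac12\|\mathcal A(u_\mu-u_{\mu^\dagger})\|_H^2\le\alpha\Big(\int p\,d(\mu-\mu^\dagger)-\|\mu\|+\|\mu^\dagger\|\Big)\le\alpha\delta(\|\mu\|+\|\mu^\dagger\|).\qquad∎
$$

### 3.2 Sharpness in one dimension

Let $D=(-1,1)$ and $\nu_{\partial D}=\delta_{-1}+\delta_1$. The next lemma, proved in Appendix A, provides a single ridge that is essentially as flat as Section 2 permits.

**Lemma 11.** *For large $n$ there are $m_n\in C^\infty(\overline D)$ and $b_n\in\mathbb R$, with $|m_n(x)|\le C(x^2+n^{-2})^{1-s/2}$ and $|b_n|\le C$, such that*
$$
p_n(\omega)=-\int_Dm_n\,\partial_x^2\varphi(x;\omega)\,dx+b_n\big(\varphi(-1;\omega)+\varphi(1;\omega)\big)
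$$
*satisfies $|p_n|\le1+e^{-cn}$ on $\Omega$ and $p_n(0,\sigma)\ge1-e^{-cn}$ for $n\le\sigma^{-2}\le2n$.*

**Theorem 12 (Sharpness).** *Let $s>3$ and let $\alpha$ be sufficiently small.*

1. *Let $\nu_D$ be Lebesgue measure, or a uniform grid rule that is sufficiently fine depending on $\alpha$. There are smooth data with $L(0)\le1$ for which every minimizer has $N(\mu)\ge c\alpha^{-1/(s-5/2)}$.*
2. *There are a quadrature rule $\nu_D$ of mass at most $2$ and smooth data with $L(0)\le1$ for which every minimizer has $N(\mu)\ge c\alpha^{-1/(s-3)}$.*

*Proof.* First take $\nu_D=w\,dx$, and let $m\in H$ equal $m_n/w$ in $D$ and $b_n$ on $\partial D$. In case 1, set $w=1$, so that $\|m\|_H\le Cn^{s-5/2}$. In case 2, let $w$ be the probability density proportional to $(x^2+n^{-2})^{1-s/2}$, so that $\|m\|_H\le Cn^{s-3}$. In both cases $w\ge cn^{3-s}$. Choose $n$ of the order claimed in the theorem, with $\alpha\|m\|_H\le1/2$.

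Let $\mu^\dagger\ge0$ be supported on $\{y=0,\ n\le\sigma^{-2}\le2n\}$, with $\|\mu^\dagger\|\le c_1$. For a small constant $c_1$, the data of Lemma 10 satisfy $\|F\|_H\le1$. Lemmas 10 and 11 and the estimate
$$
\|u\|_{L^\infty(D)}\le C\big(\|u''\|_{L^2(D)}+|u(-1)|+|u(1)|\big)
$$
show that every minimizer obeys
$$
\|u_\mu-u_{\mu^\dagger}\|_{L^\infty(D)}\le e^{-cn}.\tag{3.1}
$$

Now replace $w\,dx$ by its Riemann sums on uniform grids, keeping $\alpha$ and $n$ fixed. By equicontinuity of the features and their second derivatives, $p$ converges uniformly on $\Omega$, and $\|\mathcal Au_\mu\|_H$ converges uniformly on bounded sets of measures. The norm $\|m\|_H$ converges too. Hence $L(0)\le1$ and (3.1), with a smaller $c$, also hold on all sufficiently fine grids.

Let $M=\lfloor c_2n\rfloor$ with $c_2<1/2$, and let $\mathcal T_M$ be the Chebyshev polynomial. Consider
$$
U(x)=\zeta^M\,\mathcal T_M(4\zeta-3),\qquad\zeta=e^{-nx^2/(2M)}.
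$$
This is a network of Gaussians centered at $0$ with $n\le\sigma^{-2}\le2n$. The absolute values of its coefficients in $\zeta$ sum to $\mathcal T_M(7)\le14^M$, so its measure has norm at most $Cn^{(s-1)/2}14^M$. Moreover, $U$ alternates in sign at $M+1$ points of $[0,1)$ at which $|U|\ge2^{-M}$.

Normalize this measure to have norm $c_1$, and let $\mu^\dagger_\pm$ be its positive and negative parts. Let $\mu_\pm$ be any minimizers for the corresponding data. If $c_2$ is small, the normalized amplitude, which is at least $cn^{(1-s)/2}28^{-M}$, exceeds twice the error in (3.1). So $u_{\mu_+}-u_{\mu_-}$ has at least $M$ sign changes.

A nontrivial combination of $k$ Gaussians with distinct variances has at most $2(k-1)$ real zeros (Kalai, Moitra and Valiant, 2010). By perturbation, the same bound holds for sign changes when variances coincide. Thus $N(\mu_+)+N(\mu_-)\ge M/2$ for every choice of $\mu_\pm$. For one of the two data sets, every minimizer therefore has width at least $M/4$. ∎

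### 3.3 Higher dimensions

Let $d\ge2$. For each $n$, the boundary rule consists of a maximal $1/n$-separated subset of the unit sphere, in geodesic distance, with Voronoi weights. It has $\asymp n^{d-1}$ nodes, each of weight at least $cn^{1-d}$. The *uniform grid rule* gives weight $n^{-d}$ to each point of $D\cap n^{-1}\mathbb Z^d$. The following lemma is proved in Appendix B.

**Lemma 13.** *There are $m\in C_c^\infty(D)$ and a sphere $S=\{|y|=r_0\}\times\{\sigma_0\}\subset\Omega$, with $r_0>0$, such that $p_n(\omega)=-\int m\,\Delta\varphi(\cdot\,;\omega)\,d\nu_n$ satisfies*
$$
|p_n|\le1+\delta_n\ \text{ on }\Omega,\qquad p_n\ge1-\delta_n\ \text{ on }S
$$
*for all large $n$, in each of the following cases.*

1. *$\nu_n$ is the uniform grid rule, and $\delta_n=\exp(-n^{1-\varepsilon})$ for any fixed $\varepsilon\in(0,1/2)$.*
2. *$\nu_n$ is a suitable positive rule with $O(n^{d-1})$ nodes, and $\delta_n=C^n/n!$. These rules have fill distance $O(n^{-(d-1)/d})$ and converge weakly to Lebesgue measure.*

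**Theorem 14 (No saturation).** *Let $d\ge2$, $s>d+2$ and $\alpha>0$. There are fixed smooth data for the model problem such that, as $n\to\infty$:*

1. *with the uniform grid rules, every minimizer has $N(\mu)\ge K^{1-1/d-o(1)}$;*
2. *with the rules of Lemma 13(2), every minimizer has $N(\mu)\ge cK$.*

**Remark 15.** Both sequences satisfy the quadrature assumption in the convergence theory of Shao, Pieper and Tian (2025, Section 2.3). Under that assumption, their bound $N\le K$ cannot be improved to $o(K)$.

*Proof.* We choose the data at random and use a covering argument. Let $Y_{j,i}$ be an orthonormal basis of spherical harmonics, where $j$ is the degree. Let $\xi_{j,i}$ be independent and uniform on $[-1,1]$. Let $\mu^\dagger$ have density
$$
1+c\sum_{j\ge1}2^{-j}\sum_i\xi_{j,i}Y_{j,i}
$$
with respect to the uniform probability measure on $S$. For small $c$, this is always a probability density. The data $F=\mathcal Au_{\mu^\dagger}+\alpha(m,0)$ are smooth and independent of $n$. With $\eta=\sqrt{\delta_n}$, Lemma 10 gives, for every minimizer,
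$$
\|\mu\|\le C,\qquad\|\mathcal A(u_\mu-u_{\mu^\dagger})\|_H\le C\eta.\tag{3.2}
$$

Set $J=\lfloor n^{1-2\varepsilon}\rfloor$ in case 1 and $J=\lfloor n/8\rfloor$ in case 2. Condition on the coefficients of degree greater than $J$. This leaves a vector $\xi$ of $M\asymp J^{d-1}$ random coefficients.

By the Funk–Hecke formula, the map from a density on $S$ to the boundary values of its network is diagonal in spherical harmonics. Its eigenvalue in degree $j$ is a fixed positive multiple of the modified Bessel function $I_{j+d/2-1}(r_0/\sigma_0^2)$. By the power series of that function, the eigenvalue is at least $c^j/j!$ for $j\ge1$.

By Bernstein's inequality on great circles, a spherical polynomial of degree $J\le n/2$ attains at least half of its supremum norm at some boundary node. The networks $u,u'$ belonging to two vectors $\xi,\xi'$ therefore satisfy
$$
\|\mathcal A(u-u')\|_H\ge\frac{c^J}{n^dJ!}\|\xi-\xi'\|_\infty\ge\eta^{1/3}\|\xi-\xi'\|_\infty
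$$
for large $n$, in both cases. So $\mathcal Au_{\mu^\dagger}$ lies in any given ball of radius $C\eta$ in $H$ with probability at most $(C\eta^{2/3})^M\le\eta^{M/2}$.

On the other hand, $\mathcal A\varphi(\cdot\,;\omega)$ is Hölder continuous in $\omega$. Rounding the parameters shows that, for $1\le N\le M$, the set
$$
\{\mathcal Au_\mu:\|\mu\|\le C,\ N(\mu)\le N\}
$$
is covered by $(CN/\eta)^{CN}\le\eta^{-C_1N}$ balls of radius $\eta$. Take $N=\lfloor M/(4C_1)\rfloor$. By (3.2), outside an event of probability at most $\eta^{M/4}$, every minimizer has width greater than $N$.

These probabilities are summable in $n$. Apply the Borel–Cantelli lemma in case 2, and in case 1 for each rational $\varepsilon$. Almost every choice of the data then gives $N(\mu)\ge cJ^{d-1}$ for all large $n$, in all these cases. Finally, $K\asymp n^d$ in case 1 and $K\asymp n^{d-1}$ in case 2. ∎

## 4 Conclusion and discussion

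The $\ell_1$ penalty limits the exact width of a sparse Gaussian network independently of the collocation points in dimension one, and in no higher dimension. In one dimension, the worst-case exponent is already produced by targets built from concentric Gaussians of comparable bandwidth. In higher dimensions, the dual variable can stay in contact along a sphere at a single scale, which the heat equation does not prevent.

Three gaps remain. The compactness argument loses a factor $\alpha^{-\varepsilon}$ and gives no explicit constants. For integer $s$, the exponent is determined only up to a factor of two, because Lemma 6 fails for multiples of $T=\delta^{(s-1)}$. On uniform grids with $d\ge2$, the worst-case width of the narrowest minimizer is only located between $K^{1-1/d-o(1)}$ and $K$.

The lower bounds concern exact minimizers for specially constructed data, which depend on $\alpha$. They are compatible with the small networks observed in practice. They show that, for $d\ge2$, an explanation of those observations must use more than smoothness of the data and a fixed value of $\alpha$.

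## Appendix A. A flat ridge

We prove Lemma 11. Let $\beta$ be smooth and even, with $0\le\beta\le1$, $\beta=1$ on $[-1,1]$, and support in $[-2,2]$. Put $\chi(x)=\beta(8x)$.

Let $T_s$ be the distribution with $\hat T_s=|\xi|^{s-1}$. It is homogeneous of degree $-s$ and smooth away from $0$. Moreover, $p_{T_s}(0,\sigma)=c_s>0$ for every $\sigma$. We localize $T_s$ first in space and then in frequency.

*Step 1: compact support.* For $\Lambda\ge1$ and $a_0=1/(4s)$, write $T_s=S+R$ with
$$
\hat R=(|\xi|^{s-1}-a_0)\,\beta(\xi/\Lambda).
$$
Then $\hat S$ is smooth and $\hat S\ge a_0$. For $\sigma\le1$,
$$
2\pi\langle R,G_\sigma\rangle\ge\int_{-1}^1\big(e^{-1/2}|\xi|^{s-1}-a_0\big)\,d\xi\ge\frac1{2s}.
$$
For integers $k>s$ we have $\|\hat S^{(k)}\|_{L^1}\le C_k\Lambda^{s-k}$, and hence $|S(x)|\le C_k\Lambda^{s-k}|x|^{-k}$ for $x\ne0$. So $(1-\chi)S\to0$ in $L^1\cap L^\infty$ as $\Lambda\to\infty$.

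Fix $\Lambda$ so large that $\|(1-\chi)S\|_{L^1}\le a_0/2$ and the bounded continuous function $W_0=R+(1-\chi)S$ satisfies $\langle W_0,G_\sigma\rangle\ge c$ for all $\sigma\le1$. In particular $W_0(0)>0$, so $W_0\ge c'>0$ on some interval $|x|\le2x_0\le1/4$.

For $\delta\le x_0/2$, put $W=(1-\beta(\cdot/\delta))W_0$. Then
$$
\langle W,G_\sigma\rangle\ge c'\int_{x_0<|x|<2x_0}G_\sigma-C\int_{|x|>2x_0}G_\sigma\ge0
$$
for $\sigma\le\sigma_1$, where $\sigma_1$ is independent of $\delta$. For $\sigma_1\le\sigma\le1$ we have $\langle W,G_\sigma\rangle\ge c-C\delta/\sigma_1$. Fix $\delta$ so small that this is nonnegative and $\|\beta(\cdot/\delta)W_0\|_{L^1}\le a_0/2$. Define
$$
T=c_s^{-1}(T_s-W)=c_s^{-1}\big(\chi S+\beta(\cdot/\delta)W_0\big).
$$
This distribution is even and supported in $[-1/4,1/4]$, and $0\le\hat T\le C(1+|\xi|)^{s-1}$. Since $W$ is bounded and vanishes near $0$,
$$
1-Ce^{-c/\sigma^2}\le p_T(0,\sigma)\le1\qquad(\sigma\le1).\tag{A.1}
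$$

*Step 2: smoothing.* Let $\eta_n(x)=2n\check\beta(2nx)e^{-nx^2/2}$, where $\check\beta$ is the inverse Fourier transform of $\beta$. Then $\hat\eta_n=\beta(\cdot/(2n))*G_{\sqrt n}$. Thus $0\le\hat\eta_n\le1$, and $1-\hat\eta_n\le2e^{-n/2}$ on $[-n,n]$.

Since $\hat T\ge0$, Fourier inversion gives
$$
|p_{T*\eta_n}(y,\sigma)|\le p_T(0,\sigma)\le1\qquad(\sigma\le1).
$$
For $n\le\sigma^{-2}\le2n$, splitting the Fourier integral at $|\xi|=n$ gives
$$
p_T(0,\sigma)-p_{T*\eta_n}(0,\sigma)\le2e^{-n/2}+C\int_n^\infty\xi^{s-1}e^{-\xi^2/(4n)}d\xi\le e^{-cn}.
$$

The function $T_n=T*(\chi\eta_n)$ is smooth, even and supported in $[-1/2,1/2]$. Each fixed derivative of $(1-\chi)\eta_n$ is $O(e^{-cn})$, so $\|T_n-T*\eta_n\|_\infty\le e^{-cn}$. Together with (A.1), this shows that $p_{T_n}$ satisfies the two inequalities of the lemma.

*Step 3: the residual.* We have $\chi\eta_n=n\psi_n(n\,\cdot)$, where the functions $\psi_n$ are bounded in the Schwartz space. By homogeneity,
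$$
|T_s*(\chi\eta_n)(x)|=n^s|T_s*\psi_n(nx)|\le Cn^s(1+n|x|)^{-s}.
$$
Since $W$ is bounded, it follows that $|T_n(x)|\le C(|x|+1/n)^{-s}$ on $D$.

Let $m_n$ solve $-m_n''=T_n$ with $m_n(\pm1)=0$. Put $b_n=-m_n'(1)=\frac12\int T_n$, which is bounded. Integration by parts gives $p_n=p_{T_n}$. Integrating twice from the endpoints gives $|m_n(x)|\le C(|x|+1/n)^{2-s}$. ∎

## Appendix B. A sphere of contact

We prove Lemma 13.

*Step 1: the continuous dual variable.* Choose a radial, compactly supported probability density $\phi$ with $|\hat\phi(\xi)|\le C_\varepsilon\exp(-|\xi|^{1-\varepsilon})$ for every $\varepsilon\in(0,1)$. The classical infinite convolution of uniform distributions on balls of radii $1/(j\log^2j)$, $j\ge2$, has this property. Let $\phi_a=a^{-d}\phi(\cdot/a)$, and let $\varsigma$ be surface measure on $\{|x|=1/2\}$. With $q$ as in Lemma 2, put
$$
m=\Delta^q(\varsigma*\phi_a),\qquad p=p_{-\Delta m}.
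$$
The function $p$ depends only on $r=|y|$ and $\sigma$.

As $a\to0$, $p$ stays uniformly bounded on the part of $\Omega$ where $r\le1/4$, $r\ge3/4$ or $\sigma\ge1/2$. It cannot stay bounded on all of $\Omega$. Otherwise Lemma 2 would show that $\Delta^{q+1}\varsigma$ has order at most $2q$, whereas its order is $2q+2$. For each fixed $a$, we also have $|p|\le C\sigma^{s-d-2}$.

We can therefore fix $a$ and multiply $m$ by a constant so that $\max_\Omega p=\max_\Omega|p|=1$, while $|p|\le1/2$ outside the interior of a box
$$
V=[1/4,3/4]\times[\sigma_1,1/2]
$$
in the $(r,\sigma)$-plane. A maximum point $(r_0,\sigma_0)$ defines $S$.

*Step 2: uniform grids.* For $\sigma$ below a fixed threshold, $|p_n|\le C\sigma^{s-d-2}\le1$. Above this threshold, the Fourier transform of $m\,\Delta\varphi(\cdot\,;\omega)$ is the convolution of $\hat m$ with a function of uniform Gaussian decay. It is therefore bounded by $C_\varepsilon\exp(-|\xi|^{1-\varepsilon/2})$. Poisson summation gives $|p_n-p|\le\exp(-n^{1-\varepsilon})$ there for large $n$. This proves case 1.

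*Step 3: finite order of contact.* Let $Z=\{(r,\sigma)\in V:|p|=1\}$. At each point of $Z$ we have $p_r=p_\sigma=0$, so (2.1) gives $\sigma^2p_{rr}=-sp\ne0$. Locally, $Z$ therefore lies on an analytic curve $r=\gamma(\sigma)$. Near an accumulation point of $Z$, the identity theorem places that whole curve in $Z$. An accumulation point with smallest $\sigma$ would give a contradiction, so $Z$ is finite.

Łojasiewicz's inequality, applied to the analytic function $1-p^2$, now gives an integer $k$ such that
$$
1-|p|\ge c\operatorname{dist}(\cdot,Z)^k\quad\text{on }V.\tag{B.1}
$$

*Step 4: economical rules.* Write $y=r\theta$ with $|\theta|=1$. At a point of $Z$, each $(r,\sigma)$-derivative of $\Delta_x\varphi(x;r\theta,\sigma)$ of order less than $k$ equals $e^{rx\cdot\theta/\sigma^2}$ times a polynomial in $\theta$ of bounded degree, whose coefficients are continuous on $\overline D$. Truncating the exponential series approximates it uniformly, with error $C^n/n!$, by a sum
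$$
\sum_{j\le n}\sum_ic_{j,i}(x)Y_{j,i}(\theta).
$$
Altogether, $O(n^{d-1})$ continuous functions $c_{j,i}$ occur. Partition $D$ into $O(n^{d-1})$ cells of positive measure and diameter $O(n^{-(d-1)/d})$.

For any finite list of integrable functions, there is a positive rule that integrates all of them exactly and has no more nodes than there are functions (Richter, 1957; see also Bayer and Teichmann, 2006). Let $\nu_n$ be such a rule for the functions $mc_{j,i}$ and the indicators of the cells. It has the stated size and fill distance, and it converges weakly to Lebesgue measure.

The error $e_n=p_n-p$ tends to zero uniformly on $\Omega$, and with all derivatives on $V$, uniformly in $\theta$. In particular, $|p_n|\le1$ outside $V$ for large $n$. By construction, the $(r,\sigma)$-derivatives of $e_n$ of order less than $k$ are at most $C^n/n!$ on $Z$. Taylor's formula at the nearest point of $Z$ gives
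$$
|e_n|\le C^n/n!+o(1)\operatorname{dist}(\cdot,Z)^k\quad\text{on }V.
$$
Together with (B.1), this proves case 2. ∎

## References

- B. Allen and M. Kon. The Marr conjecture and uniqueness of wavelet transforms. arXiv:1401.0542, 2014.
- C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134, 2006.
- C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.* 29, 2019.
- K. Bredies and M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. Partial Differential Equations* 59, 2020.
- R. Brody. Compact manifolds and hyperbolicity. *Trans. Amer. Math. Soc.* 235, 1978.
- J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
- L. Del Grande, C. Brune and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
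- V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15, 2015.
- Y. Han, Y. Shen and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.
- C. D. Hill. Parabolic equations in one space variable and the non-characteristic Cauchy problem. *Comm. Pure Appl. Math.* 20, 1967.
- A. T. Kalai, A. Moitra and G. Valiant. Efficiently learning mixtures of two Gaussians. *Proc. STOC*, 2010.
- K. Pieper and A. Petrosyan. Nonconvex regularization for sparse neural networks. *Appl. Comput. Harmon. Anal.* 61, 2022.
- Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.
- H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Deutsch. Ges. Versicherungsmath.* 3, 1957.
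- Z. Shao, K. Pieper and X. Tian. Solving nonlinear PDEs with sparse radial basis function networks. arXiv:2505.07765, 2025.
- Z. Shao, K. Pieper and X. Tian. Sparse RBF networks for PDEs and nonlocal equations: function space theory, operator calculus, and training algorithms. arXiv:2601.17562, 2026.
- L. Zalcman. A heuristic principle in complex function theory. *Amer. Math. Monthly* 82, 1975.
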